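\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\Nb}{\mathsf{Neigh}}
\newcommand{\ou}{\overline{u}}

\begin{document}

\title{Exact and Strong Smale Equilibria for Asymmetric Network Dilemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Behrstock, Bena\"{\i}m and Hirsch obtained approximate equilibria in Smale strategies for the Prisoner's Dilemma on a network. We obtain exact equilibria that resist coalitions and return to permanent cooperation after any history. The payoffs may be asymmetric and need not be pairwise. Our condition is that no coalition can block cooperation, and it is necessary up to its boundary case. For the original network game, all our constants are independent of the network.
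\end{abstract}

\paragraph{Keywords:} Repeated Prisoner's Dilemma, Smale strategies, networks, strong equilibrium, core.

{\small\tableofcontents}

\section{Introduction}

Cooperation in the repeated Prisoner's Dilemma can be enforced with very little memory. Smale \cite{Smale} showed that two players only need to know their current average payoffs. His \emph{good strategies} protect their user, leave the opponent nothing to gain by deviating, and bring the averages back to the cooperative point from any initial position.

Behrstock, Bena\"{\i}m and Hirsch \cite{BBH} carried this idea over to symmetric $N$-player games, and to networks in which every edge carries the same two-player game. Their continuous $\delta$-good strategies lead to the cooperative payoffs and form an $\varepsilon$-Nash equilibrium, where $\varepsilon$ is proportional to $\delta$ and grows with the number of players.

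Exact equilibria have since been studied in games where everybody interacts with everybody. Akin \cite{Akin} and Plaskacz and Zwierzchowska \cite{PZ} treat two players. Kufel, Plaskacz and Zwierzchowska \cite{KPZ} build strong equilibria for certain three-player games, and Akin, Plaskacz and Zwierzchowska \cite{APZ} handle coalitions in the symmetric $N$-player game. Outside Smale's class, the link between strong equilibria and the core goes back to Aumann \cite{Aumann} and Rubinstein \cite{Rub}, whose players observe the whole history. For pairwise games on networks, Nava and Piccione \cite{NP} construct efficient equilibria that return to cooperation, using counters driven by the history of each link. Within Smale's class, we know of no improvement on the network theorem of \cite{BBH}.

Here we remove the error $\varepsilon$ from that theorem, together with the symmetry and the pairwise structure of the payoffs. Call the \emph{loss} of a player the amount by which her average payoff falls short of her cooperative payoff. The basic rule is:
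\begin{quote}
\emph{Defect if some neighbor's loss is negative, or is less than a small fraction of your own. Otherwise cooperate.}
\end{quote}
Suppose that defection hurts cooperating neighbors and that no coalition can block cooperation. We prove that this rule is then an exact and strong equilibrium, and that a disturbance of size $e$ causes only $O(e)$ rounds with a defection. A safety clause can be added, which preserves the protection that \cite{BBH} gives to a conforming player.

The main difficulty is the return to cooperation. A player uses one action against all her neighbors. Each punishment therefore hurts bystanders, who cannot see its cause and may retaliate in turn. In \cite{BBH} and \cite{APZ} this is controlled by a linear identity among the players' payoff differences. We have no such identity, and use instead an induction over coalitions followed by a self-improving inequality.

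Section \ref{sec:notation} fixes the notation. Section \ref{sec:general} contains the general theorem. Section \ref{sec:PD} returns to the network game of \cite{BBH}, where a second rule gives bounds that do not depend on the network and also works under discounting.

\section{Notation and Background}\label{sec:notation}

The players are the vertices of a connected undirected graph without loops on $V=\{1,\dots,M\}$, $M\ge2$. We write $\Nb(i)$ for the set of neighbors of $i$ and $\Delta$ for the largest degree. A \emph{coalition} is a nonempty subset of $V$, and $x^+=\max(x,0)$.

Player $i$ has a finite action set $\Sigma^i$ containing two distinguished actions, $C$ and $D$. Her payoff $g^i(s)$ at a profile $s$ depends only on her own action and those of her neighbors. Let $\bC=(C,\dots,C)$. The \emph{cooperative payoff} and the \emph{loss} of $i$ are
\[
R^i=g^i(\bC),\qquad \ell^i(s)=R^i-g^i(s).
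\]
We set $d^i(s)=1$ if $s^i=D$, and $d^i(s)=0$ otherwise.

A \emph{play} is any sequence of profiles $s_1,s_2,\dots$. Along a play, put
\[
\ou^i_n=\frac1n\sum_{k=1}^ng^i(s_k),\qquad
L^i_n=\sum_{k=1}^n\ell^i(s_k),\qquad
h^i_n=\sum_{k=1}^nd^i(s_k),
\]
and let $t_n$ be the number of rounds $k\le n$ with $s_k\ne\bC$. Thus $L^i_n=n(R^i-\ou^i_n)$. Our estimates hold play by play, so deviators may randomize, correlate their actions and use any information.

\subsection*{Strategies and equilibria}

A strategy is \emph{payoff-based}, or a \emph{Smale strategy}, if it depends on the past only through the running average of a fixed vector payoff. Each of our strategies is given by a \emph{score} $Z^i_m$, where $Z^i_0=0$ and $Z^i_m/m$ is a fixed function of such an average. In round $m+1$, Player $i$ plays $D$ if $Z^i_m<0$ and $C$ otherwise.

Let $e\ge0$. Player $i$ \emph{follows her strategy with error $e$ up to time $n$} if, for every $m<n$, we have $s^i_{m+1}\in\{C,D\}$ and
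\[
Z^i_m<-e\ \Rightarrow\ s^i_{m+1}=D,\qquad
Z^i_m>e\ \Rightarrow\ s^i_{m+1}=C.
\]
She \emph{eventually conforms} if she follows it exactly from some time on.

We want strategy profiles with the following three properties.
\begin{description}
\item[(Stability)] If all players eventually conform, then $s_n=\bC$ for all large $n$.
\item[(Nash)] If all players but $j$ eventually conform, then $\limsup_n\ou^j_n\le R^j$.
\item[(Strong)] If all players outside a coalition $J$ eventually conform, then $\liminf_n\ou^j_n\le R^j$ for some $j\in J$.
\end{description}
The first two make the profile an $\varepsilon$-Nash equilibrium in the sense of \cite{BBH} with $\varepsilon=0$, after every history.

\subsection*{Approachability}

From Blackwell's theory \cite{Black} we only need a familiar one-dimensional fact (compare \cite[Proposition 3.3]{APZ}).

\begin{lemma}\label{lem:barrier}
Let $a,r\ge0$ and $z_0=0$. Suppose that for all $m<n$ we have $z_{m+1}\ge z_m-r$, and $z_{m+1}\ge z_m$ whenever $z_m<-a$. Then $z_m\ge-a-r$ for all $m\le n$.
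\end{lemma}

\begin{proof}
In both cases $z_{m+1}\ge\min(z_m,-a-r)$.
\end{proof}

\section{Asymmetric Network Dilemma Games}\label{sec:general}

Scale the payoffs so that $|\ell^i|\le1$ for all $i$. For a coalition $J$ let
\[
\Sigma_J=\{s\ne\bC:\ s^i=D\text{ for all }i\notin J\}.
\]
We say that $J$ \emph{blocks} cooperation if some probability on $\Sigma_J$ gives every member of $J$ an expected loss $\le0$. It \emph{blocks strictly} if all these expected losses can be made negative. We assume:
\begin{description}
\item[(H1)] Defection hurts cooperators. There is $b\in(0,1]$ such that $\ell^i(s)\ge b$ whenever $s\in\{C,D\}^V$, $s^i=C$ and some neighbor of $i$ defects.
\item[(H2)] No coalition blocks cooperation.
\end{description}

Condition (H2) is a strict form of membership in the core. It says that the convex hull of the vectors $(\ell^j(s))_{j\in J}$, $s\in\Sigma_J$, misses the closed negative orthant. Separate these two sets strictly and perturb the normal vector. This gives probability vectors $w^J$ on $J$ and a number $\gamma\in(0,1]$ such that, for every coalition $J$,
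\begin{equation}\label{eq:core}
w^J_j\ge\gamma\quad(j\in J),\qquad
\sum_{j\in J}w^J_j\ell^j(s)\ge\gamma\quad(s\in\Sigma_J).
\end{equation}
Fix any such $w^J$ and $\gamma$. Let $\partial J$ be the set of players outside $J$ who have a neighbor in $J$. Since payoffs are local, the second inequality holds for every $s\ne\bC$ at which all players of $\partial J$ defect.

A player may also wish to keep some quantity from becoming too negative, for instance her payoff minus her security level. A \emph{guard} is a family of functions $\sigma^i$ of the profile, with $|\sigma^i|\le1$, such that
\begin{description}
\item[(a)] $\sigma^i(s)\ge0$ if $s^i=D$;
\item[(b)] $\sum_{i\in J}\sigma^i(s)\ge0$ if $s\in\{C,D\}^V$ and $J$ contains all defectors;
\item[(c)] $\sigma^i\ge-\kappa_i\ell^i$ for some $\kappa_i\in[0,1]$.
\end{description}
The zero family is always a guard. We treat the $\sigma^i$ as coordinates of the vector payoff. In the examples they are affine functions of the payoffs of the games in which $i$ takes part. Note that (b) holds if the $\sigma^i$ sum to zero and are nonpositive for cooperators.

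\begin{example}[Overlapping groups]\label{ex:groups}
Cover $V$ by groups of at least two players, and join two players when they share a group. Each group plays its own symmetric game. A player uses one action in all her groups and adds up her payoffs. In a given group, let $v(a,k)$ be the payoff of action $a\in\{C,D\}$ when $k$ other members cooperate. Assume that $v(C,k)<v(D,k)$, that $v(D,\cdot)$ is nondecreasing, and that full cooperation is the unique maximizer of the group's mean payoff.

Within a group, defectors earn more than cooperators. A cooperator therefore earns at most the group mean, which gives (H1). For $s\in\Sigma_J$, the members of $J$ in a group earn at most the group mean on average. Some group meeting $J$ contains a defector, by connectedness. Hence (H2) holds with uniform weights.

The sum over the groups of $i$ of her payoff minus the group mean, multiplied by a small constant, is a guard. With a single group this is the $N$-player game of \cite{BBH} with a strict Pareto inequality, and the guard is a multiple of their function $\mu^i$.
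\end{example}

\begin{example}[Unequal costs and benefits]\label{ex:linear}
Suppose that cooperation costs $c_i>0$ to Player $i$, and that she receives $b_{ij}>0$ from each cooperating neighbor $j$. Then
\begin{equation}\label{eq:linear}
\ell^i=\sum_{j\in\Nb(i)}b_{ij}d^j-c_id^i.
\end{equation}
Condition (H1) is clear, and (H2) holds if and only if $\sum_jb_{ij}>c_i$ for all $i$. Singletons give necessity. For sufficiency, take a probability on $\Sigma_J$ and let $x_i$ be the probability that $i$ defects. The minimum of $x$ is attained in $J$. If it is positive, any member attaining it has positive expected loss. If it is zero, then since $x\ne0$ some member with $x_j=0$ has a neighbor with $x_k>0$, and her expected loss is positive.

Let $\pi$ be the invariant probability of $K_{ij}=b_{ij}/\sum_kb_{ik}$. Under (H2) we have $g^i\ge c_i(d^i-\sum_jK_{ij}d^j)$. It follows that a small multiple of $(\pi_ig^i/c_i)_i$ is a guard. It protects the payoff $0$ of mutual defection.
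\end{example}

Fix a guard and numbers $\lambda>0$, $\delta\in(0,1]$. Put $G^i_m=\sum_{k=1}^m\sigma^i(s_k)$ and
\[
X^i_m=\min_{j\in\Nb(i)}L^j_m-\lambda(L^i_m)^+,\qquad Y^i_m=G^i_m+\delta m.
\]
The \emph{tolerant strategy} of Player $i$ is the one with score $Z^i_m=\min(X^i_m,Y^i_m)$. With the zero guard it is the rule stated in the introduction. Player $i$ then uses only her own average loss and those of her neighbors.

The following theorem is our main result. It says that tolerant players are protected, that they restore cooperation at a cost proportional to the disturbance, and that deviations do not pay. Its proof closes the section.

\begin{theorem}\label{th:main}
Assume {\rm(H1)} and {\rm(H2)}. Suppose that
\[
\lambda\le\frac{b\delta^2}{6M^2},\qquad\text{or that}\qquad
\sigma=0,\quad\delta=1,\quad\lambda\le\frac b{6(\Delta+1)}.
\]
There is a constant $A$, depending only on the game, $\lambda$ and $\delta$, such that the following holds for every play and all $n\ge1$, $e\ge1$. Call a player \emph{loyal} if she follows the tolerant strategy with error $e$ up to time $n$.
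\begin{description}
\item[(i)] If $i$ is loyal, then $G^i_n/n\ge-\delta-2e/n$.
\item[(ii)] If the neighbors of $j$ are loyal, then $\ou^j_n\le R^j+2e/n$.
\item[(iii)] If all players are loyal, then $t_n\le Ae$.
\item[(iv)] If the graph is complete and the players outside a coalition $J$ are loyal, then
\[
\sum_{j\in J}w^J_j(\ou^j_n-R^j)\le-(\gamma\lambda)^M\frac{t_n}n+\frac{8e}n.
\]
\item[(v)] On any graph, suppose that the players outside a coalition $J$ eventually conform. Then $\liminf_m\ou^j_m\le R^j$ for some $j\in J$. If all the average payoffs converge and every $j\in J$ gets at least $R^j$ in the limit, then $t_m/m\to0$.
\end{description}
\end{theorem}

\begin{remark}[Mistakes]\label{rem:errors}
Suppose that some players follow the tolerant strategy in all but $k$ of the first $n$ rounds. Delete these $k$ rounds. At each remaining round the scores change by at most $2k$, so these players are loyal in the shortened play with $e=2k+1$. If this applies to all players, then
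\[
t_n\le k+A(2k+1).
\]
In particular, independent trembles of probability $\eta$ give $\limsup t_n/n=O(\eta)$ almost surely. Likewise, if the players keep private records of the sums $L^j_m$ and $G^i_m$ with errors $o(m)$, then $t_n=o(n)$.
\end{remark}

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem \ref{th:main}, the tolerant strategies satisfy {\rm(Stability)}, {\rm(Nash)} and {\rm(Strong)}.

Conversely, consider a game in which switching to $D$ never raises another player's payoff. If some coalition blocks strictly, then no profile of strategies of any kind satisfies {\rm(Strong)}.
\end{corollary}

\begin{proof}
The first assertion follows from (ii), (iii), (v) and Remark \ref{rem:errors}. If $J$ blocks strictly, it can do so with a rational probability. Its members can realize this probability by a periodic sequence of actions. Whatever the others do, each member earns at least as much as if they all defected. Hence $\liminf\ou^j_n>R^j$ for all $j\in J$.
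\end{proof}

Thus, for dilemmas that satisfy (H1) and in which $D$ is the most harmful action, only one case is left open: some coalition blocks, but none blocks strictly.

For a single group in Example \ref{ex:groups}, assertion (iv) says that the dissenters can reach the cooperative payoff on average only at the cooperative point. This is the equilibrium statement of \cite[Theorem 4.5]{APZ}, which (iv) extends to asymmetric games.

\begin{remark}\label{rem:liminf}
On a general graph, (Strong) cannot be upgraded to
\[
\limsup_n\min_{j\in J}(\ou^j_n-R^j)\le0
\]
by any stable profile of deterministic local strategies. Take the path $1,2,3,4$, and give Player 3 a third action $F$. Let $\ell^i=0$ when $i$ and her neighbors all play $C$, and $\ell^i=1$ otherwise, except that
\[
\ell^2(\cdot,D,F)=\ell^3(\cdot,F,C)=-\tfrac14,\qquad
\ell^3(C,C,D)=\tfrac1{16},\qquad \ell^4(C,D)=-1.
\]
The arguments are the actions of $i$ and her neighbors, from left to right.

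Condition (H1) is clear, and we check (H2). If a blocking coalition contained $1$, its constraints would successively force each player to belong to it and to play $C$, which is excluded. If $1,4\notin J$, the largest member of $J$ loses at every profile of $\Sigma_J$. The same holds for $J=\{4\}$. In the remaining cases $4\in J$, the smallest member $j$ is $2$ or $3$, and $\ell^j+\ell^4/2\ge1/4$ on $\Sigma_J$.

Now suppose that Player 1 sees only the actions and payoffs of Players 1 and 2. Once the play has settled at $\bC$, Players $2,3,4$ can play $(C,C,D)$ for $2m$ rounds unnoticed, and then $(D,F,C)$ for $m$ rounds. They gain $m/4$, $m/8$ and $m$. They then conform until the play settles again, and repeat with a much larger $m$. The upper limit above is then at least $1/24$.
\end{remark}

\subsection*{Proof of Theorem \ref{th:main}}

We start with the short assertions. If $i$ is loyal and $Y^i_m<-e$, she defects, so $Y^i$ does not decrease, by (a). Lemma \ref{lem:barrier} gives $Y^i_n\ge-e-1\ge-2e$, which is (i).

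If the neighbors of $j$ are loyal and $L^j_m<-e$, they all defect. Then $L^j$ increases, by \eqref{eq:core} for $J=\{j\}$. Lemma \ref{lem:barrier} gives
\begin{equation}\label{eq:floor}
L^j_m\ge-2e\qquad(m\le n),
\end{equation}
which is (ii).

For (v), suppose that $\liminf\ou^j_m>R^j$ for all $j\in J$. Then $L^j_m\to-\infty$ on $J$, and the players of $\partial J$ eventually always defect. By \eqref{eq:core}, $\sum_jw^J_jL^j_m$ is eventually nondecreasing, a contradiction.

For the second part of (v), let $J'=\{i:\lim L^i_m/m\le0\}$, so that $J'\supset J$. For $i\in\partial J'$ we have $\lim X^i_m/m<0$, so $i$ eventually always defects. Hence $\sum_jw^{J'}_jL^j_m\ge\gamma t_m-O(1)$. Dividing by $m$ shows that $t_m/m\to0$.

Assertions (iii) and (iv) rest on the next proposition. It shows that the cost of defections is shared by everyone, however far away they occur.

\begin{proposition}\label{prop:share}
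Suppose that all players are loyal, or that the graph is complete. If the players outside a coalition $J$ are loyal, then
\[
\sum_{j\in J}w^J_jL^j_m\ge(\gamma\lambda)^Mt_m-8e\qquad(m\le n).
\]
\end{proposition}

\begin{proof}
Let $c_k=\gamma(\gamma\lambda)^{M-k}$. We prove the inequality with $c_{|J|}$ in place of $(\gamma\lambda)^M$, by downward induction on $k=|J|$. For $J=V$ it follows from \eqref{eq:core}.

Let $k<M$ and set
\[
z_m=\sum_{j\in J}w^J_jL^j_m-c_kt_m,\qquad y_m=c_{k+1}t_m-8e.
\]
We claim that if $m<n$ and $z_m<-6e$, then all players of $\partial J$ defect in round $m+1$.

Suppose first that $L^j_m<-2e$ for some $j\in J$. By \eqref{eq:floor} not all players are loyal, so the graph is complete. Every player outside $J$ is then a neighbor of $j$, and defects.

Otherwise $L^j_m+2e\ge0$ on $J$. Using \eqref{eq:core} and $\gamma\lambda\le1/2$, we get for each $j\in J$
\[
0\le\gamma(L^j_m+2e)\le z_m+c_kt_m+2e<c_kt_m-4e\le\gamma\lambda y_m.
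\]
Hence $y_m>0$ and
\[
L^j_m<\lambda y_m-2e<y_m\qquad(j\in J).
\]
Let $i\in\partial J$. By the induction hypothesis, some member of $J\cup\{i\}$ has cumulative loss at least $y_m$. This member can only be $i$. Therefore $X^i_m<-2e$, and $i$ defects. The claim is proved.

Since $\partial J\neq\emptyset$, the claim and \eqref{eq:core} give $z_{m+1}-z_m\ge\gamma-c_k\ge0$ whenever $z_m<-6e$. In every case $z_{m+1}-z_m\ge-2$. Lemma \ref{lem:barrier} yields $z_m\ge-6e-2\ge-8e$.
\end{proof}

This proves (iv). From now on all players are loyal, so $s_k\in\{C,D\}^V$ for $k\le n$. Constants depend only on the game, $\lambda$ and $\delta$.

For singletons, Proposition \ref{prop:share} bounds the number of defections of a player by a multiple of her loss. That multiple blows up as $\lambda\to0$. We now show that it can be replaced by $O(\lambda)$ whenever the player has a complaint against a neighbor.

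\begin{proposition}\label{prop:boot}
There is a constant $B$ such that, for all $i$ and all $m\le n$,
\[
X^i_m\le e\quad\Rightarrow\quad h^i_m\le\frac{3\lambda}{b\delta}(L^i_m)^++Be.
\]
\end{proposition}

\begin{proof}
Call $a\ge1$ \emph{admissible} if there is a constant $B_a\ge0$ such that, whenever all players are loyal,
\[
h^j_m\le a(L^j_m)^++B_ae\qquad(j\in V,\ m\le n).
\]
Since $h^j_m\le t_m$, Proposition \ref{prop:share} shows that $(\gamma\lambda)^{-M}$ is admissible. We show that if $a$ is admissible, then so is $\max(a/2,1/\delta)$.

If $i$ and $j$ are neighbors, then $\ell^j\ge bd^i-2d^j$ on $\{C,D\}^V$. This follows from (H1) when $j$ cooperates, and from $\ell^j\ge-1$ when she defects. Summing over the rounds,
\[
bh^i_m\le L^j_m+2h^j_m\le3a(L^j_m)^++2B_ae.
\]
If $X^i_m\le e$, we can choose $j$ with $(L^j_m)^+\le\lambda(L^i_m)^++e$. Thus
\begin{equation}\label{eq:X}
X^i_m\le e\quad\Rightarrow\quad
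h^i_m\le\frac{3a\lambda}b(L^i_m)^++\frac{3a+2B_a}b\,e.
\end{equation}
On the other hand, (c) gives $G^i_m\ge-(L^i_m)^+$. Since $h^i_m\le m$,
\begin{equation}\label{eq:Y}
Y^i_m\le e\quad\Rightarrow\quad h^i_m\le\frac{(L^i_m)^++e}\delta.
\end{equation}

Now take any $i$ and $m\le n$ with $h^i_m>0$. Let $k+1\le m$ be the round of her last defection up to time $m$. Then $\min(X^i_k,Y^i_k)\le e$, so \eqref{eq:X} or \eqref{eq:Y} applies at time $k$. Moreover $h^i_m=h^i_k+1$. Also $L^i_k\le L^i_m+1$, because her cumulative loss cannot decrease while she cooperates. As $3\lambda/b\le1/2$ and $e\ge1$, it follows that $\max(a/2,1/\delta)$ is admissible.

After finitely many steps we find that $1/\delta$ is admissible. The proposition is \eqref{eq:X} with $a=1/\delta$.
\end{proof}

\paragraph{Proof of (iii).}
Put $\theta=3\lambda/(b\delta)$. Let $n_i$ be the largest $m\le n$ with $Y^i_m\le e$. It exists because $Y^i_0=0$. We first note that, for every $m\le n$,
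\begin{equation}\label{eq:late}
\#\{k:\ n_i<k\le m,\ s^i_k=D\}\le\theta\max_{k\le m}(L^i_k)^++Be+1.
\end{equation}
Indeed, suppose that the set is nonempty and let $k$ be its largest element. If $k=n_i+1$, the set has one element. Otherwise $Y^i_{k-1}>e$, so $X^i_{k-1}\le e$. The set has at most $h^i_{k-1}+1$ elements, and Proposition \ref{prop:boot} applies.

Next we show that $n_*=\max_in_i$ is $O(e)$. If $\sigma=0$ and $\delta=1$, then $n_*\le e$. Under the other hypothesis on $\lambda$, we stop the account of each player at her own time $n_i$:
\begin{equation}\label{eq:stop}
\sum_{k=1}^{n_*}\ \sum_{i:\,n_i\ge k}\sigma^i(s_k)=\sum_iG^i_{n_i}\le Me-\delta n_*.
\end{equation}
Each inner sum is at least $-M$. By (b) it is nonnegative unless some player with $n_i<k$ defects in round $k$. By \eqref{eq:late} and $L^i_k\le k$, there are at most $M(\theta n_*+Be+1)$ such rounds. Hence \eqref{eq:stop} gives
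\[
\delta n_*\le Me+M^2(\theta n_*+Be+1).
\]
Since $M^2\theta\le\delta/2$, we obtain $n_*=O(e)$.

Finally let $H=\max_ih^i_n$. The loss of $i$ in a round is zero unless she or a neighbor defects, so $L^i_k\le(\Delta+1)H$ for $k\le n$. By \eqref{eq:late},
\[
H\le n_*+\theta(\Delta+1)H+Be+1.
\]
Under either hypothesis on $\lambda$ we have $\theta(\Delta+1)\le1/2$. Therefore $H=O(e)$, and $t_n\le MH=O(e)$. \qed

\section{Network Prisoner's Dilemma Games}\label{sec:PD}

We turn to the network game of \cite{BBH}. Each player has actions $C$ and $D$. Against a neighbor $j$, Player $i$ receives a payoff $U^{ij}$ equal to $CC$, $CD$, $DC$ or $DD$, her own action being written first. Her mean payoff is $g^i=\sum_jK_{ij}U^{ij}$, where $K$ is a stochastic matrix with $K_{ij}>0$ exactly when $i$ and $j$ are neighbors. We drop the normalization $|\ell^i|\le1$ and assume only
\begin{equation}\label{eq:PD}
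CD<DD<CC<DC,\qquad CD+DC<2CC.
\end{equation}

In \cite{BBH} it is assumed, with $\pi$ the invariant probability of $K$ and $\omega_{ij}=\pi_iK_{ij}$, that on every oriented edge
\begin{equation}\label{eq:BBH}
(\omega_{ij}+\omega_{ji})DD<\omega_{ij}CD+\omega_{ji}DC<(\omega_{ij}+\omega_{ji})CC.
\end{equation}
Adding the two orientations gives $2DD<CD+DC<2CC$, so our assumption is weaker. If $CD+DC>2CC$, all players gain by taking turns as the sole defector, and (Strong) is impossible.

Set
\[
r=DC-CD,\qquad\rho=\min(2CC-CD-DC,\ CC-DD),
\]
and $\ell^{ij}=CC-U^{ij}$. Checking the four outcomes gives
\begin{equation}\label{eq:edge}
\ell^{ij}\ge(DC-CC)(d^j-d^i)+\rho\,d^j.
\end{equation}

\begin{remark}
By \eqref{eq:edge}, the losses $\ell^i$ dominate those of a game \eqref{eq:linear} that satisfies (H2). So Theorem \ref{th:main} applies, after scaling, for every $K$. The functions $\mu^i=\sum_j(\omega_{ij}U^{ij}-\omega_{ji}U^{ji})$ of \cite{BBH} sum to zero. It is shown there, in the proof of Proposition 4.3, that they are nonnegative for defectors and nonpositive for cooperators. Under \eqref{eq:BBH} we also have $\mu^i\ge-2\pi_i\ell^i$. A small multiple of $\mu$ is therefore a guard, and Theorem \ref{th:main}(i) recovers their lower bound on the average of $\mu^i$.
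\end{remark}

The constant $A$ of Theorem \ref{th:main} depends on the network. For the present game a second rule avoids this. Like the strategies of \cite{BBH}, it uses only the average payoffs $u^{ij}_n$ and $u^{ji}_n$ on the edges at $i$.

Fix $\delta\in(0,r)$ and put $\lambda=1-\delta/r$. Let $L^{ij}_n=n(CC-u^{ij}_n)$. The \emph{edgewise strategy} of Player $i$ has score
\[
Z^i_n=\min_{j\in\Nb(i)}Z^{ij}_n,\qquad Z^{ij}_n=L^{ji}_n-\lambda L^{ij}_n.
\]
On a single edge this is a good simple Smale plan of Akin \cite{Akin}. The idea of defecting as soon as one link calls for it appears in \cite{NP}. Let $t^{ij}_n$ be the number of rounds up to $n$ in which $i$ or $j$ defects.

\begin{theorem}\label{th:PD}
Assume \eqref{eq:PD}, and let $n\ge1$, $e\ge0$. Call a player \emph{loyal} if she follows the edgewise strategy with error $e$ up to time $n$.
\begin{description}
\item[(i)] If $i$ is loyal, then for every neighbor $j$
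\[
u^{ji}_n\le CC-\frac{\lambda\rho}2\,\frac{t^{ij}_n}n+\frac{e+r}n,\qquad
u^{ij}_n\ge u^{ji}_n-\delta-\frac{e+r}n.
\]
If also $2DD\le CD+DC$, then $u^{ij}_n\ge DD-\frac\delta2-\frac{e+r}{2n}$.
\item[(ii)] If all players are loyal, then $h^i_n\le1+\frac{re}{\delta\rho}$ for every $i$.
\item[(iii)] If the players outside a coalition $J$ are loyal, then $\ou^j_n\le CC+\frac{e+r}n$ for some $j\in J$. If they are loyal for all $n$, with the same $e$, then every limit point of the edge payoffs either equals $(CC,\dots,CC)$ or gives some member of $J$ a mean payoff less than $CC$.
\item[(iv)] Let $\frac r{r+\lambda\rho}\le q<1$. If the players outside a coalition $J$ follow the edgewise strategy exactly from the start, then for some $j\in J$
\[
(1-q)\sum_{m\ge1}q^{m-1}g^j(s_m)\le CC.
\]
\end{description}
\end{theorem}

None of these bounds involves the graph or $K$. Under \eqref{eq:BBH}, the edges inside $J$ yield at most $CC$ on $\omega$-average. So when the players outside $J$ are loyal, (i) also gives
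\[
\sum_{j\in J}\pi_j\ou^j_n\le\Big(CC+\frac{e+r}n\Big)\sum_{j\in J}\pi_j.
\]
The corresponding bound in \cite[Theorem 4.1]{BBH} has an error $k\delta/2$ that persists in the limit, where $k$ is the number of conforming players.

\begin{corollary}\label{cor:PD}
On every network the edgewise strategies satisfy {\rm(Stability)}, {\rm(Nash)} and {\rm(Strong)}. If all players conform after a history of length $m$, each defects at most $1+r^2m/(\delta\rho)$ more times. The strategies also form a strong Nash equilibrium of the discounted game for every discount factor $q\in[r/(r+\lambda\rho),1)$.
\end{corollary}

\begin{proof}
The increments of $Z^{ij}$ lie in $[-r,r]$, so deleting $m$ rounds changes the scores by at most $rm$. Apply (ii) and (iii) to the shortened play with $e=rm$. If everybody conforms from the start, the scores stay at $0$ and nobody defects. The last assertion then follows from (iv).
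\end{proof}

\begin{remark}
Continuity, which \cite{BBH} uses to obtain convergence, is incompatible with exactness. Consider possibly randomized Smale strategies that prescribe $C$ at $u^*=(CC,\dots,CC)$, are continuous there, and lead almost surely to $u^*$ after every history. Let $c=DC-CC$ and let $\eta$ be small. A player can conform until $n$ is large and the averages are within $\eta^2$ of $u^*$, and then defect for $\lfloor\eta n\rfloor$ rounds. The averages stay within $O(\eta)$ of $u^*$, so her conditional expected gain is at least $c/2$ in each of these rounds. By the law of large numbers for martingales, she gains at least $c\eta n/4$ with probability tending to $1$. Repeating this, she obtains almost surely
\[
\limsup_n\ou^j_n\ge CC+\frac{c\eta/4-\eta^2}{1+\eta}>CC.
\]
\end{remark}

\subsection*{Proof of Theorem \ref{th:PD}}

Let $\alpha=(DC-CC)+\lambda(CC-CD)$, so that $0<\alpha\le r$.

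\begin{proposition}\label{prop:edge}
Along any play, for all neighbors $i,j$ and all $m$,
\begin{align}
Z^{ij}_m&\ge\alpha(h^i_m-h^j_m)+(1-\lambda)\rho\,h^i_m,\label{eq:Zlow}\\
(1+\lambda)L^{ji}_m&\ge Z^{ij}_m+\lambda\rho\,t^{ij}_m.\label{eq:Llow}
\end{align}
If $i$ is loyal, then $Z^{ij}_m\ge-e-r$ for $m\le n$.
\end{proposition}

\begin{proof}
When $(s^i,s^j)$ equals $(C,C)$, $(C,D)$, $(D,C)$ or $(D,D)$, the increment of $Z^{ij}$ is respectively
\[
0,\qquad-\alpha,\qquad\alpha+(1-\lambda)(2CC-CD-DC),\qquad(1-\lambda)(CC-DD).
\]
This gives \eqref{eq:Zlow}. With Lemma \ref{lem:barrier} it also gives the last assertion. Finally,
\[
(1+\lambda)L^{ji}_m=Z^{ij}_m+\lambda(L^{ij}_m+L^{ji}_m),
\]
and $\ell^{ij}+\ell^{ji}\ge\rho(d^i+d^j)$ by \eqref{eq:edge}. This gives \eqref{eq:Llow}.
\end{proof}

\paragraph{Proof of (i).}
The first bound follows from \eqref{eq:Llow} and $Z^{ij}_n\ge-e-r$. For the second,
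\[
L^{ij}_n-L^{ji}_n=(1-\lambda)L^{ij}_n-Z^{ij}_n\le\delta n+e+r.
\]
The third follows from the second, since in that case $u^{ij}_n+u^{ji}_n\ge2DD$.

\paragraph{Proof of (ii).}
Let $H=\max_ih^i_n$ and suppose that $H\ge1$. Let $m+1$ be the first round in which some player $i$ defects for the $H$-th time. Then $h^i_m=H-1\ge h^j_m$ for all $j$. Since $i$ defects, $Z^i_m\le e$. By \eqref{eq:Zlow}, $(1-\lambda)\rho(H-1)\le e$, as required.

\paragraph{Proof of (iii).}
Take $j\in J$ with the smallest $h^j_n$. By \eqref{eq:edge}, $L^{jk}_n\ge0$ for her neighbors $k\in J$. By (i), $L^{jk}_n\ge-e-r$ for her other neighbors. This proves the first assertion.

Now consider a limit point at which every member of $J$ has mean payoff at least $CC$. Pass to a subsequence along which also $h^i_n/n\to x_i$ for all $i$. Let $j$ minimize $x$ on $J$. For each neighbor $k$ of $j$,
\[
\lim\frac{L^{jk}_n}n\ge\frac{\lambda\rho}2\max(x_j,x_k).
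\]
This follows from \eqref{eq:edge} if $k\in J$, and from (i) otherwise. The limiting mean loss of $j$ is at most $0$, so $x$ vanishes at $j$ and at her neighbors.

The same argument applies to any member of $J$ at which $x$ vanishes. If $x_i=0$ and $i\notin J$, then for each neighbor $k$ we have $0\le\lim Z^{ik}_n/n=-\alpha x_k$, so $x_k=0$ again. By connectedness $x=0$, and the limit point is $(CC,\dots,CC)$.

\paragraph{Proof of (iv).}
Let $\xi_i=\sum_{m\ge1}q^md^i(s_m)$, and take $j\in J$ with the smallest $\xi_j$. It suffices to show that $\sum_mq^m\ell^{ji}(s_m)\ge0$ for each neighbor $i$ of $j$. For $i\in J$ this follows from \eqref{eq:edge}.

Let $i\notin J$. We have $Z^{ij}_m\ge-r$ for all $m$, and $Z^{ij}_m\ge0$ when $i$ cooperates in round $m+1$. So \eqref{eq:Llow} gives
\[
(1+\lambda)L^{ji}_m\ge\lambda\rho\,h^i_m-r\,d^i(s_{m+1}).
\]
Multiplying by $q^m$ and summing,
\[
\frac{1+\lambda}{1-q}\sum_{m\ge1}q^m\ell^{ji}(s_m)
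=(1+\lambda)\sum_{m\ge1}q^mL^{ji}_m
\ge\Big(\frac{\lambda\rho}{1-q}-\frac rq\Big)\xi_i.
\]
The right-hand side is nonnegative because $q\ge r/(r+\lambda\rho)$. \qed

\end{document}
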